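# A Sampling Theorem for Level-Crossing Converters with Adaptive Reference Levels

Claude

*Autonomous unpublished manuscript*

Level-crossing analog-to-digital converters (LC ADCs) are meant to take samples in proportion to the information in a signal. We prove that two comparators with randomized, adaptive levels can do so while observing only their own outputs. The comparators are clocked with period $v$, the decoder shares the randomness, and crossings are counted while silent comparisons and computation are free. Suppose that an input of amplitude range $A$ is within a known squared error $D$ of one of $2^R$ given waveforms, which are otherwise arbitrary. For every $N_0>2R$, a zero-delay converter records at most $N_0$ crossings on average and has expected squared error at most $D/(1-2R/N_0)+4A^2vR$. For the worst set of waveforms, the regret is optimal up to absolute constants when $N_0\ge4R$, under mild range conditions on $R$ and $D$. For every bounded signal class and a sufficiently fast clock, the number of crossings needed for noise-robust acquisition at accuracy $\varepsilon$ is the metric entropy of the class, up to a factor $O(\log(1/\varepsilon))$ and a constant change of accuracy. Levels scheduled in advance can require exponentially more crossings.

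## 1. INTRODUCTION

A level-crossing (LC) converter produces a sample when its input passes a reference level and is silent otherwise [1–3]. Its appeal is that the number of samples should follow the information in the signal. With a fixed grid of levels, that number follows the total variation instead. It roughly doubles with each added bit of resolution, faint noise near a level inflates it, and a predictable waveform costs as much as an unknown one.

Guan, Kozat, and Singer [1] proposed to learn the levels. They keep $p$ comparators on and select them by exponential weighting, in order to compete with the best constant level set on an arbitrary bounded input. Three matters remain open in that work. The weights are computed from the input itself, which must be supplied by a second converter or by periodically powering all comparators. The analysis concerns the error and does not bound the number of samples. Finally, the kinship with compressed sensing that motivates the work is left as an analogy. Behind all three is one question: how many crossings does it take to acquire a signal, when the crossings are all that the converter sees?

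We answer this question in terms of description length. Take any code for waveforms, including one whose encoder must inspect the whole input. If the code describes the input with $R$ bits and error at most a known $D$, then two comparators attain expected error $(1+\eta)D+4A^2vR$ with $2R(1+1/\eta)$ expected crossings, for any $\eta>0$. Here $A$ is the amplitude range and $v$ is the clock period. No bandwidth, smoothness, incoherence, or statistical assumption is made. We prove converses for the worst code and for every individual signal class. Except for the one concerning the clock term, they also cover samplers with any number of comparators, exact amplitude readout, and unlimited decoding delay.

Earlier optimality results for threshold sampling use a stochastic model. Guo and Kostina [4] find the optimal causal sampler for a class of continuous Markov processes with symmetric innovations, extending work such as [5]. Adaptive thresholds give exponential error decay for sparse vectors under random projections [6], and predicted levels have been used for spectrally sparse signals [7]. Zero-delay coding of individual sequences [8] assumes an encoder that sees the input. In learning theory, the halving argument [9] gives $\log_2|\mathcal F|$ mistakes when the data agree exactly with a member of a finite class $\mathcal F$. Contextual search tolerates adversarial corruption of comparison feedback for linear classes, under other losses and without a budget on events [10]. Active regression attains a factor $1+\eta$ in squared error with about $d/\eta$ labels for $d$-dimensional linear classes [11, 12]. Such label bounds cannot extend to general codes, since point samples miss a short pulse at an unknown position. To our knowledge, no earlier result bounds both the squared error and the number of crossings for arbitrary codes and inputs.

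Several ingredients have precedents. Triggering at random according to the size of a residual appears in [13, 14], and censoring small residuals in [15]. Random thresholds on geometric scales are used for one-bit mean estimation in [16]. Centered polynomial weight updates appear in [10]. Our quadratic weights follow Catoni [17], with a scalar inequality of Delyon [18]. The new step is a placement of two levels that measures the residual without bias and with a variance bound *independent of the residual*, while producing crossings in proportion to the squared residual. The converter can therefore learn from a poor reconstruction as well as from a good one, and it falls silent as the reconstruction improves.

Section 2 describes the converter and its levels. Section 3 gives the sequential algorithms, their guarantees, and the converses. Section 4 applies them to piecewise constant, sparse, and stationary signals. The main proofs are in the appendices.

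## 2. THE CONVERTER AND ITS REFERENCE LEVELS

This section specifies what the converter observes, how its levels are drawn, and how its performance is measured. We write $\log$ for the logarithm to base 2.

### 2.1. A conceptual architecture

A *signal* is a Borel function $x:[0,T)\to[-A/2,A/2]$, and $\|x\|^2=\int_0^Tx_t^2\,dt$. Time is divided into $n=T/v$ periods $I_k=[(k-1)v,kv)$. The converter and the decoder share a random seed, on which the input does not depend.

At the start of period $k$, an *LC ADC with $p$ comparators* chooses an instant $t_k\in I_k$, a guess $g_k$, and $p$ real levels. These are functions of the seed and of what has been recorded so far. The comparators are read once, at $t_k$. A level $L$ is *crossed* if

$$
\mathbf 1\{x_{t_k}>L\}\ne\mathbf 1\{g_k>L\}. \tag{1}
$$

The *record* lists the periods in which crossings occur and the comparators involved. We let $N$ be the total number of crossings, counting each comparator separately. With fixed levels and a guess in the cell of the previous reading, (1) is the usual clocked LC rule.

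For the converses we allow a stronger device. An *event-driven sampler* chooses $t_k\in I_k$ and a Borel set $S_k$, again from the seed and the past record. If $x_{t_k}\in S_k$, it is silent. Otherwise it records $k$ and the exact value $x_{t_k}$, and $N$ counts these events. It can simulate any LC ADC without increasing $N$, by taking for $S_k$ the values that cross no level.

### 2.2. The pair of reference levels

Fix a parameter $\lambda\ge2A^2v$, which will be the price of a crossing in units of squared error. Put

$$
\rho^2=\frac{17\lambda}{32v},\qquad s^2=\frac{32\ln2}{9}\,\rho^2, \tag{2}
$$

so that $A<\rho<s$. Given a guess $g$, draw $r\in[-\rho,\rho]$ with density $|r|/\rho^2$ and use the two levels $g+r$ and $g+4r$. Define

$$
y=\begin{cases}4\rho^2/(3r)&\text{if exactly one level is crossed},\\0&\text{otherwise}.\end{cases} \tag{3}
$$

**Lemma 1.** *Let the input value and the guess lie in $[-A/2,A/2]$. Let $d$ be the input value minus the guess, and let $c$ be the number of levels crossed. Then*

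$$
E[y]=d,\qquad E[y^2]\le s^2,\qquad E[c]=\frac{vd^2}{\lambda}. \tag{4}
$$

The proof is in Appendix A. The outer level removes the small values of $|r|$ that would otherwise make $E[y^2]$ infinite.

### 2.3. The reconstruction and its error

A reconstruction $\hat x$ is a waveform computed from the seed and the record. Its error is

$$
e_T=\|x-\hat x\|^2. \tag{5}
$$

Our algorithms have zero delay: on $I_k$, they use only the record of earlier periods. The converses allow $\hat x$ to depend on the entire record.

## 3. MATCHING THE BEST DESCRIPTION SEQUENTIALLY

We first define the hindsight benchmark. We then give two algorithms that approach it and determine how far they can be improved.

### 3.1. The best description known in hindsight

A *codebook* is a countable set $\mathcal F$ of signals with a positive probability mass function $\pi$. The description length of $f\in\mathcal F$ is $\ell(f)=\log(1/\pi(f))$. By Kraft's inequality, every prefix code for waveforms gives a codebook in which $\ell(f)$ is at most the codeword length. For a finite codebook, put

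$$
e^*(x)=\min_{f\in\mathcal F}\|x-f\|^2, \tag{6}
$$

and call $E[e_T]-e^*(x)$ the *regret*. The converter knows the codebook, but it never observes the error of any codeword.

### 3.2. A sequential algorithm using polynomial weights

The fixed-price algorithm (FPA) keeps weights on the codewords and updates them from (3). Since $y$ can be very large, it uses the polynomial $\psi(z)=1+z+z^2/3\ge1/4$ in place of an exponential.

> **Algorithm 1: Fixed-price algorithm (FPA).**
>
> *Step 1.* Choose $\lambda\ge2A^2v$, define $\rho,s$ by (2), and set $w_1=\pi$.
>
> **for** $k=1:n$ **do**
>
> *Step 2.1.* For $t\in I_k$, output as $\hat x_t$ the solution $g\in[-A/2,A/2]$ of
> $$\sum_f w_k(f)\,\frac{f_t-g}{1+(f_t-g)^2/(3s^2)}=0. \tag{7}$$
>
> *Step 2.2.* Draw $t_k$ uniformly from $I_k$ and set $g_k=\hat x_{t_k}$. Draw the two levels as in Section 2.2. Both draws use fresh randomness.
>
> *Step 3.1.* Read the comparators. Let $c_k$ be the number of crossings and compute $y_k$ from (3).
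>
> *Step 3.2.* With $u_f=f_{t_k}-g_k$, put
> $$M_k(f)=\frac{\psi(u_fy_k/s^2)}{1+u_f^2/(3s^2)},\qquad w_k'(f)=\frac{w_k(f)M_k(f)}{\sum_h w_k(h)M_k(h)}. \tag{8}$$
>
> *Step 3.3.* Set $w_{k+1}=w_k'$.
>
> **end for**

The map $u\mapsto u/(1+u^2/(3s^2))$ is strictly increasing on $[-A,A]$. Hence the left side of (7) is continuous and strictly decreasing in $g$, nonnegative at $-A/2$, and nonpositive at $A/2$. The solution therefore exists, is unique, and is measurable in $t$.

### 3.3. Performance of the sequential algorithm

**Theorem 1.** *For any codebook, any $\lambda\ge2A^2v$, and any signal $x$, the FPA satisfies*

$$
E[e_T]\le\inf_{f\in\mathcal F}\left\{\|x-f\|^2+2\lambda\,\ell(f)\right\},\qquad E[N]=\frac{E[e_T]}{\lambda}. \tag{9}
$$

The proof is in Appendix A. The error of the codeword enters with coefficient one, and the duration $T$ does not appear explicitly. Tuning $\lambda$ gives the sampling theorem.

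**Corollary 1.** *Let $|\mathcal F|\le2^R$, $D\ge0$, and $N_0>2R$. Run the FPA with uniform $\pi$ and $\lambda=\max\{D/(N_0-2R),\,2A^2v\}$. For every signal with $e^*(x)\le D$,*

$$
E[N]\le N_0,\qquad E[e_T]\le\frac{D}{1-2R/N_0}+4A^2vR. \tag{10}
$$

Indeed, (9) gives $E[e_T]\le D+2\lambda R$ and $E[N]\le D/\lambda+2R$. Apart from the clock term, four crossings per bit give error $2D$, and twenty-two give $1.1D$.

### 3.4. A self-tuning algorithm

Corollary 1 uses a bound on $e^*(x)$. When none is known, the converter can measure its own error by counting crossings.

> **Algorithm 2: Self-tuning algorithm (STA).**
>
> *Step 1.* Choose $K>0$ and set $\lambda_1=2A^2v$, $w_1=\pi$.
>
> **for** $k=1:n$ **do**
>
> *Step 2.* Carry out Steps 2.1–3.2 of Algorithm 1, with $\rho,s$ computed from $\lambda_k$.
>
> *Step 3.* Set $\lambda_{k+1}=\lambda_k(1+c_k/K)$, $\gamma_k=\lambda_k/\lambda_{k+1}$, and $w_{k+1}=\gamma_kw_k'+(1-\gamma_k)\pi$.
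>
> **end for**

**Theorem 2.** *For any codebook, any signal $x$, and every $f\in\mathcal F$ with $\ell(f)<K/2$, the STA satisfies*

$$
E[e_T]\le\frac{\|x-f\|^2+4A^2v\,\ell(f)}{1-2\ell(f)/K},\qquad E[N]\le(K+1)\ln\left(1+\frac n{2K}\right). \tag{11}
$$

Thus not knowing the error level costs at most a logarithmic factor in crossings. The proof is in Appendix B.

### 3.5. Comparison with the best possible converter

The next result shows that both excess terms in (10) are necessary, as is a number of crossings proportional to $R$.

**Theorem 3.** *Let $R$ be a positive integer. Each of the following holds for some codebook of at most $2^R$ signals.*

*(i) Let $N_0\ge R$ and $0<D\le A^2T/4$. If an event-driven sampler has $E[N]\le N_0$ whenever $e^*(x)\le D$, then its regret on some such $x$ is at least $DR/(26N_0)$.*

*(ii) Let $2\le R\le2n$. Every LC ADC with two comparators has $E[e_T]\ge A^2vR/216$ on some codeword.*

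*(iii) If an event-driven sampler has $E[N]\le N_0$ on all codewords, then $E[e_T]\ge(1-2N_0/R)A^2T/4$ on one of them.*

The proof is in Appendix C. Suppose that $2\le R\le2n$, $N_0\ge4R$, and $0<D\le A^2T/4$. Consider two-comparator converters with $E[N]\le N_0$ on the inputs with $e^*(x)\le D$. By Theorems 1 and 3, their minimax regret on these inputs, for the worst codebook of size at most $2^R$, lies between $1/216$ and $4$ times

$$
R\,\max\left\{\frac D{N_0},\,A^2v\right\}. \tag{12}
$$

When the first term dominates, more comparators, exact amplitudes, and decoding delay together gain only a constant factor.

### 3.6. The number of crossings for a given signal class

We now pass from the worst codebook to an arbitrary class. Normalize $A=T=1$. For a nonempty class $\mathcal X$ of signals, the metric entropy $H(\varepsilon)$ is the logarithm of the least number of closed $\|\cdot\|$-balls of radius $\varepsilon$, centered in $\mathcal X$, that cover $\mathcal X$.

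A device *acquires $\mathcal X$ at accuracy $\varepsilon$* if $E[e_T]\le(3\varepsilon)^2$ for every signal within distance $\varepsilon$ of a member of $\mathcal X$. Its *cost* is the supremum of $E[N]$ over those signals. The device must thus tolerate a perturbation comparable to the accuracy asked of it.

**Theorem 4.** *Let $\mathcal X$ be any nonempty class of signals and let $0<\varepsilon\le1/2$.*

*(i) If $vH(\varepsilon)\le\varepsilon^2$, a zero-delay LC ADC with two comparators acquires $\mathcal X$ at accuracy $\varepsilon$ with cost at most $4H(\varepsilon)$.*

*(ii) For every $v$, every event-driven sampler that acquires $\mathcal X$ at accuracy $\varepsilon$ has cost at least*

$$
\frac{H(12\varepsilon)-2}{6\log(3/\varepsilon)}. \tag{13}
$$

The proof is in Appendix D. The bound (13) does not involve the clock. Although a time stamp can be arbitrarily precise, a small perturbation limits the information per event to $O(\log(1/\varepsilon))$ bits.

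For event-driven samplers, both bounds are attained in order. The class of 1-Lipschitz signals has $H(\varepsilon)=O(1/\varepsilon)$ [19], and Lemma 2 of Appendix C, applied to $\lfloor1/(15\varepsilon)\rfloor$ adjacent triangular pulses of slope one, gives cost $\Omega(1/\varepsilon)$. The class of constants has $H(\varepsilon)=\Theta(\log(1/\varepsilon))$, yet holding one exact sample taken at a uniformly random time gives $E[e_T]\le2\varepsilon^2$.

## 4. APPLICATIONS

In this section we choose particular codebooks. We then compare adaptive levels with levels scheduled in advance.

### 4.1. Piecewise constant signals

Let $\mathcal F$ consist of the signals that are constant on each period, with values in a grid of $2^B$ levels containing zero. Under $\pi$, the first value is uniform, and each later value is redrawn uniformly with probability $1/n$ and kept otherwise. Since $(1-1/n)^{n-1}\ge1/4$, every codeword $f$ with $m$ jumps satisfies, by (9),

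$$
E[e_T]\le\|x-f\|^2+2\lambda\big[(m+1)(B+\log n)+2\big]. \tag{14}
$$

If $v$ is half the comparison period of [1], these codewords include the piecewise constant reconstruction of [1] for every $p$ and every *sequence* of level sets, with $m$ at most its number of samples. The FPA competes with all of them without an auxiliary converter. The excess in (14) grows with $m$, so it does not imply a regret of order $\sqrt T$ at a fixed clock.

This instance is inexpensive to run. Equation (7) needs only the marginal law of the current value under $w_k$. Since $\pi$ is Markov, that law is updated by multiplying by (8), normalizing, and mixing with the uniform law with weight $1/n$. Each period takes $O(2^B)$ operations plus the solution of one monotone scalar equation. We make no efficiency claim for general codebooks.

### 4.2. Sparse signals in an arbitrary dictionary

Let $A=T=1$ and fix any $M$ square-integrable functions. Suppose that $x$ is within squared error $D$ of the span of some $m$ of them. Its projection on that span has norm at most $1/2$. The ball of radius $1/2$ in each span has a $\delta$-net of size at most $(1+1/\delta)^m$. By orthogonality, some net point is within squared error $D+\delta^2$ of $x$, and clipping it to the amplitude range does not increase the error.

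Corollary 1 applies with $R=\log\binom Mm+m\log(1+1/\delta)$. For any $\eta>0$, it gives

$$
E[N]\le2R(1+1/\eta),\qquad E[e_T]\le(1+\eta)(D+\delta^2)+4vR. \tag{15}
$$

This is a compressed sensing guarantee in which crossings take the place of random projections. It has zero delay and needs no condition on the dictionary.

### 4.3. Stationary sources

Let $X$ be a jointly measurable stationary process with values in $[-A/2,A/2]$. Call $(\bar R,\bar D)$ *achievable* if, for each $\delta>0$, there are a length $T_0$ and at most $2^{(\bar R+\delta)T_0}$ signals on $[0,T_0)$ whose nearest member to $X$ has mean squared error at most $(\bar D+\delta)T_0$. This is the rate-distortion region of block coding with unlimited delay.

**Corollary 2.** *Fix $\lambda\ge2A^2v$. There are codebooks, independent of the source, such that for every such $X$ and every achievable $(\bar R,\bar D)$ the FPA satisfies*

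$$
\limsup_{T\to\infty}\frac{E[e_T]}T\le\bar D+2\lambda\bar R,\qquad\limsup_{T\to\infty}\frac{E[N]}T\le\frac{\bar D}\lambda+2\bar R. \tag{16}
$$

*Proof.* List all finite block codes of rational length whose words are step functions with rational breakpoints and values. These approximate every block code arbitrarily well in rate and error. Define $\pi$ by choosing code $j$ with probability $2^{-j}$, concatenating independent uniform words, and cutting at $T$. If code $j$ has the parameters above, its best concatenation has length at most $j+\lceil T/T_0\rceil(\bar R+\delta)T_0$. By stationarity, its mean error is at most $\lceil T/T_0\rceil(\bar D+\delta)T_0$. Apply (9) to each path, average, and let $T\to\infty$ and then $\delta\to0$. □

### 4.4. Adaptive versus scheduled levels

Call an LC ADC *scheduled* if its instants and levels depend only on the seed. Its guesses and its reconstruction may still use the record. This includes fixed grids, ramps, and dithered levels.

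**Theorem 5.** *Let $A=T=1$ and $0<\varepsilon\le1/20$. Let $\mathcal X$ be the piecewise constant signals with at most one jump. If $v\le\varepsilon^2/(4\log(1/\varepsilon)+2)$, two adaptive comparators acquire $\mathcal X$ at accuracy $\varepsilon$ with cost at most $16\log(1/\varepsilon)+8$. For every $p$ and $v$, a scheduled LC ADC that acquires $\mathcal X$ at accuracy $\varepsilon$ has cost at least $1/(70\varepsilon)$.*

At a resolution of $B$ bits, that is, $\varepsilon=2^{-B}$, adaptation reduces the cost from $\Omega(2^B)$ to $O(B)$. The proof is in Appendix E.

## 5. SUMMARY

Two randomized comparators, guided only by their own crossings, approach the error of any given waveform code with a number of crossings proportional to its description length. The resulting regret has the optimal order (12) in the stated range. For every bounded class, metric entropy determines the cost of robust acquisition up to a logarithm of the accuracy and a constant change of scale. These guarantees hold in expectation, count crossings rather than comparisons, and require a clock fast enough that $A^2vR$ is small against the target error.

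## APPENDIX

### A. PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* If $d=0$, almost surely nothing is crossed. Otherwise $0<|d|\le A<\rho$. Up to null events, the inner level is crossed when $r$ lies between $0$ and $d$, and the outer level when $r$ lies between $0$ and $d/4$. Thus

$$
E[c]=\frac{d^2}{2\rho^2}\left(1+\frac1{16}\right)=\frac{vd^2}\lambda.
$$

Exactly one level is crossed when $r$ lies between $d/4$ and $d$. For $d>0$,

$$
E[y]=\int_{d/4}^d\frac{4\rho^2}{3r}\,\frac r{\rho^2}\,dr=d,\qquad E[y^2]=\frac{16\rho^2}9\int_{d/4}^d\frac{dr}r=s^2.
$$

The case $d<0$ is symmetric. □

*Proof of Theorem 1.*

*Step 1.* For all real $z$, we have the inequality [18]

$$
\ln\psi(z)\ge z-\frac{z^2}6. \tag{A.1}
$$

Indeed, the difference of the two sides vanishes at zero and has derivative $z^3/(9\psi(z))$.

*Step 2.* Let $E'$ denote expectation given periods $1,\dots,k-1$ and $t_k$, and put $d=x_{t_k}-g_k$. By Lemma 1,

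$$
E'[M_k(f)]\le\frac{1+u_fd/s^2+u_f^2/(3s^2)}{1+u_f^2/(3s^2)}=1+\frac d{s^2}\cdot\frac{u_f}{1+u_f^2/(3s^2)}.
$$

By (7), the last term averages to zero under $w_k$. The normalizer $Z_k=\sum_fw_k(f)M_k(f)$ therefore satisfies $E'[Z_k]\le1$, and Jensen's inequality gives

$$
E'[\ln Z_k]\le0. \tag{A.2}
$$

All logarithms here are integrable, since $M_k(f)$ lies between a positive constant and a constant multiple of $1+y_k^2$, uniformly in $f$.

*Step 3.* Fix $f$. By (A.1), Lemma 1, and $\ln(1+a)\le a$,

$$
E'[\ln M_k(f)]\ge\frac{u_fd}{s^2}-\frac{u_f^2}{6s^2}-\frac{u_f^2}{3s^2}=\frac{d^2-(d-u_f)^2}{2s^2}. \tag{A.3}
$$

Note that $d-u_f=x_{t_k}-f_{t_k}$. Put

$$
\Delta_k=\int_{I_k}\left[(x_t-\hat x_t)^2-(x_t-f_t)^2\right]dt,\qquad\kappa=\frac{2vs^2\ln2}\lambda=\frac{34(\ln2)^2}9<2.
$$

The waveform $\hat x$ on $I_k$ is fixed before $t_k$ is drawn. Subtracting (A.2) from (A.3) and averaging over $t_k$ gives

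$$
E\left[\lambda\log\frac{w_k'(f)}{w_k(f)}\;\middle|\;\text{periods }1,\dots,k-1\right]\ge\frac{\Delta_k}\kappa. \tag{A.4}
$$

Lemma 1 similarly gives

$$
E[c_k\mid\text{periods }1,\dots,k-1]=\frac1\lambda\int_{I_k}(x_t-\hat x_t)^2\,dt. \tag{A.5}
$$

*Step 4.* Take expectations in (A.4) and sum over $k$. Since $w_{n+1}(f)\le1$, we obtain $E[e_T]-\|x-f\|^2\le\kappa\lambda\ell(f)$. Summing (A.5) gives $E[N]=E[e_T]/\lambda$. □

### B. PROOF OF THEOREM 2

*Step 1.* The price $\lambda_k\ge2A^2v$ is determined before period $k$, so (A.4) and (A.5) hold with $\lambda_k$ in place of $\lambda$. Since $\lambda_{k+1}-\lambda_k=\lambda_kc_k/K$, equation (A.5) gives

$$
E[\lambda_{n+1}]=2A^2v+\frac{E[e_T]}K. \tag{B.1}
$$

*Step 2.* Let $\Phi_k=\lambda_k\log(1/w_k(f))\ge0$. By concavity of the logarithm,

$$
\Phi_{k+1}\le\lambda_k\log\frac1{w_k'(f)}+(\lambda_{k+1}-\lambda_k)\ell(f).
$$

Hence, by (A.4),

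$$
E[\Phi_{k+1}]\le E[\Phi_k]-\frac{E[\Delta_k]}\kappa+\ell(f)\,E[\lambda_{k+1}-\lambda_k].
$$

Summing and using $\Phi_1=\lambda_1\ell(f)$ gives $E[e_T]-\|x-f\|^2\le2\ell(f)E[\lambda_{n+1}]$. Substituting (B.1) and rearranging proves the error bound.

*Step 3.* For $c\in\{0,1,2\}$, we have $\ln(1+c/K)\ge2c/(2K+c)\ge c/(K+1)$. Therefore $N\le(K+1)\ln(\lambda_{n+1}/\lambda_1)$. Now apply Jensen's inequality, (B.1), and $e_T\le A^2nv$. □

### C. PROOF OF THEOREM 3

In each part we draw the input at random, independently of the seed, and bound the average performance. The information inequalities used here and in Appendix D can be found in [20].

*Proof of (i).*

*Step 1.* Let $a=\sqrt{R/(16N_0)}\le1/4$ and $\sigma^2=D/((1+a^2)T)\le A^2/4$. Divide $[0,T)$ into $R$ equal blocks. For $\theta\in\{\pm1\}^R$, let the codeword $f^\theta$ equal $a\sigma\theta_j$ on block $j$.

For a large integer $J$, divide time into cells of length $v/(RJ)$. These refine both the blocks and the periods. Draw $\theta$ uniformly. Given $\theta$, let $x$ equal $\pm\sigma$ independently on the cells, with mean $a\sigma\theta_j$ in block $j$. The codeword whose signs agree with the block averages of $x$ shows that $e^*(x)\le(1+a^2)\sigma^2T=D$ for every realization. Also,

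$$
E[e^*(x)]\le E\|x-f^\theta\|^2=(1-a^2)\sigma^2T. \tag{C.1}
$$

*Step 2.* Call period $k$ *active* if $S_k$ omits at least one of $\pm\sigma$. Let $Y_k=x_{t_k}$ in an active period, and let $Y_k$ be blank otherwise. The seed and $Y=(Y_1,\dots,Y_n)$ determine the record.

Each period reads a new cell. An active period thus produces an event with conditional probability at least $(1-a)/2\ge3/8$, so the expected number of active periods is at most $8N_0/3$. A sign with mean $\pm a$ has relative entropy at most $a^2$ nats from a fair sign. By the chain rule,

$$
I(\theta;Y\mid\text{seed})\le\frac{8N_0a^2}3=\frac R6\ \text{nats}.
$$

Put $m_j=E[\theta_j\mid Y,\text{seed}]$. Pinsker's inequality gives $I(\theta_j;Y\mid\text{seed})\ge E[m_j^2]/2$. Since the $\theta_j$ are independent, these informations sum to at most $I(\theta;Y\mid\text{seed})$. Hence $\sum_jE[m_j^2]\le R/3$.

*Step 3.* Given $\theta$, $Y$, and the seed, a cell containing no $t_k$ retains its original law. Given only $Y$ and the seed, such a cell in block $j$ therefore has variance $\sigma^2(1-a^2m_j^2)$. The cells containing some $t_k$ have total length $T/(RJ)$. Consequently,

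$$
E[e_T]\ge\sigma^2T\left(1-\frac{a^2}3-\frac1{RJ}\right).
$$

Subtract (C.1) and use $16D/17\le\sigma^2T\le D$. The average regret is at least $2DR/(51N_0)-D/(RJ)$, which exceeds $DR/(26N_0)$ for large $J$. □

*Proof of (ii).* Let the codewords take any value in $\{\pm A/6,\pm A/2\}$ on each of the first $\lfloor R/2\rfloor$ periods, and vanish afterward. Draw one uniformly. Fix the seed and the values on all but one of these periods. Two comparators give at most three outcomes in the remaining period. Two of its four values, at least $A/3$ apart, therefore produce the same entire record. The average error on that period is at least $\frac24(A/6)^2v=A^2v/72$. Sum over the periods and use $\lfloor R/2\rfloor\ge R/3$. □

Part (iii) follows from the next lemma with rectangular pulses of height $A/2$ and length $T/R$.

**Lemma 2.** *Let $\phi_1,\dots,\phi_R$ be signals supported on disjoint intervals, with $\|\phi_j\|^2=b$. If an event-driven sampler has $E[N]\le N_0$ on all signals $\sum_j\theta_j\phi_j$, $\theta\in\{\pm1\}^R$, then $E[e_T]\ge(R-2N_0)b$ on one of them.*

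*Proof.* Draw $\theta$ uniformly. Call a reading in interval $j$ *decisive* if the two values $\pm\phi_j(t_k)$ would leave different records. At least one of the two then produces an event. Let $U_j$ be the event that interval $j$ contains a decisive reading.

Before the first such reading, the record does not depend on $\theta_j$. Thus $U_j$ is unchanged by flipping $\theta_j$, and given $U_j$, that first reading produces an event with probability at least $1/2$. It follows that $\sum_j\Pr(U_j)\le2N_0$. Outside $U_j$, flipping $\theta_j$ leaves the whole record unchanged, so the error on interval $j$, averaged over $\theta_j$, is at least $b$. □

### D. PROOF OF THEOREM 4

*Step 1.* For (i), take a smallest $\varepsilon$-cover as the codebook. Every admissible input has $e^*(x)\le4\varepsilon^2$. If $H(\varepsilon)=0$, output the single codeword and keep the levels outside the amplitude range. Otherwise use the FPA with uniform $\pi$ and $\lambda=2\varepsilon^2/H(\varepsilon)\ge2v$. Theorem 1 gives $E[e_T]\le8\varepsilon^2$ and $E[N]\le4H(\varepsilon)$.

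*Step 2.* For (ii), let $\mathcal P\subseteq\mathcal X$ be finite, with pairwise distances greater than $12\varepsilon$. Draw $f$ uniformly from $\mathcal P$. Let $G$ be the midpoints of $M=\lceil1/\varepsilon\rceil$ equal subintervals of $[-1/2,1/2]$, and round $f$ pointwise to $G$.

Divide each period into $J=\lceil4/\varepsilon^2\rceil$ equal cells. Independently in each period, choose one cell uniformly and overwrite the signal there with a uniform value from $G$. The resulting input always satisfies $\|x-f\|\le1/(2M)+J^{-1/2}\le\varepsilon$.

*Step 3.* Given the seed and the earlier record, $x_{t_k}$ lies in $G$ and takes each value with probability at least $1/(JM)$. If $q$ is the conditional probability of an event, the outcome of period $k$ has conditional entropy at most

$$
q\log(JM)+(1-q)\log\frac1{1-q}\le q\log(3JM)\le3q\log\frac3\varepsilon.
$$

Here we used $J\le4.25/\varepsilon^2$ and $M\le1.5/\varepsilon$. By the chain rule,

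$$
I(f;\text{record}\mid\text{seed})\le3\,E[N]\log\frac3\varepsilon\ \text{bits}. \tag{D.1}
$$

*Step 4.* By Minkowski's inequality, $E\|\hat x-f\|^2\le16\varepsilon^2$. The member of $\mathcal P$ nearest to $\hat x$ is $f$ unless $\|\hat x-f\|>6\varepsilon$, which has probability at most $16/36<1/2$. By Fano's inequality, the left side of (D.1) is at least $\frac12\log|\mathcal P|-1$.

If $\mathcal P$ can be arbitrarily large, the cost is infinite. Otherwise a maximal $\mathcal P$ is a $12\varepsilon$-cover, so $\log|\mathcal P|\ge H(12\varepsilon)$. This proves (13). □

### E. PROOF OF THEOREM 5

*Step 1.* Rounding the two values to within $\varepsilon/2$ and the jump time to within $\varepsilon^2/4$ changes a member of $\mathcal X$ by at most $\varepsilon$ in norm. Hence

$$
H(\varepsilon)\le\log\left(\lceil1/\varepsilon\rceil^2\lceil2/\varepsilon^2\rceil\right)\le4\log(1/\varepsilon)+2,
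$$

and Theorem 4(i) gives the upper bound.

*Step 2.* For a scheduled converter, call a period *live* if one of its levels lies in $[-1/2,1/2)$. In other periods the comparator outputs do not depend on the input. The number $m$ of live periods depends only on the seed.

Let $x$ jump from $-1/2$ to $1/2$ at a uniformly random time. The live instants divide $[0,1)$ into at most $m+1$ intervals, and the record reveals at most which of them contains the jump. Given that it lies in an interval of length $h$, the mean error is at least $\int_0^h(t/h)(1-t/h)\,dt=h/6$. With $h_i$ the interval lengths, the Cauchy–Schwarz and Jensen inequalities give

$$
9\varepsilon^2\ge E\left[\sum_i\frac{h_i^2}6\right]\ge\frac1{6(E[m]+1)}.
$$

Thus $E[m]\ge1/(54\varepsilon^2)-1\ge0.016/\varepsilon^2$.

*Step 3.* Let $M=\lceil1/(2\varepsilon)\rceil\le0.55/\varepsilon$ and $a_i=-1/2+i/M$. Draw $i$ uniformly from $\{1,\dots,M\}$. On each period, let $x$ equal $a_{i-1}$ or $a_i$ according to an independent fair coin. This input is within $\varepsilon$ of a constant.

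In each live period, fix one level in $[-1/2,1/2)$. With probability $1/M$ it lies in $[a_{i-1},a_i)$. Its comparator output is then a fair coin independent of the guess, so it is crossed with probability $1/2$. Therefore

$$
E[N]\ge\frac{E[m]}{2M}\ge\frac{0.016}{1.1\,\varepsilon}\ge\frac1{70\varepsilon}.\qquad\square
$$
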